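# Between soft and hard deadlines: near-optimal energy for checkpointed workflows of long divisible tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the expected energy of a checkpointed workflow whose deadline $D$ may be missed with probability at most $\varepsilon$. The workflow is an arbitrary DAG of $n$ divisible tasks, already mapped onto processors. Speeds and chunk sizes come from finite sets, failures are independent, and a chunk may fail any number of times. We show that deterministic milestones and one linear program approximate the optimum over all adaptive policies. Suppose that the platform parameters lie in fixed ranges, that $\delta$ is small, that $\varepsilon\le\delta$, and that each task has work at least $\delta^{-2}\ln(n+D+1/\delta)$. We then compute, in pseudo-polynomial time, a policy that misses $(1+O(\delta))D$ with probability at most $\varepsilon$ and whose energy is at most $1+O(\delta)$ times the optimum for $D$. The constants do not depend on $\varepsilon$, however small it is. For a single task, when the work, the deadline and $\ln(1/\varepsilon)$ grow proportionally, we obtain the asymptotic optimum in closed form.

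## 1 Introduction

A divisible task can be protected against transient failures by cutting it into chunks. Each chunk is verified and checkpointed, and it is executed again if the verification fails. On a processor with several speeds, the slack before the deadline then has two competing uses. It can be spent on running slowly, which saves energy, or it can be kept for re-executions.

Aupy, Benoit, Melhem, Renaud-Goud and Robert [1] study this trade-off for one task, with chunks and speeds fixed in advance. Their *soft* deadline bounds the expected completion time, so it may be missed often. Their *hard* deadline bounds the worst case, but assumes that a re-execution never fails. They observe that no hard deadline can be guaranteed once Exponential failures may strike repeatedly, and they ask for an extension to workflows.

With repeated failures, the guarantee that can be given is a bound $\varepsilon$ on the probability of a miss. We ask how much energy this guarantee requires when every decision may depend on the failures seen so far. There are two difficulties. The state space is exponential in the width of the workflow. Moreover, energy depends on typical executions, whereas the constraint depends on executions that may be exponentially rare.

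Our first contribution is a solution for arbitrary mapped workflows of long divisible tasks (Theorem 1 and Corollary 1). A recursion that follows one task at a time assigns a *reserve* to each level of progress. Every feasible policy must, with high probability, reach each level while its reserve is still available. Conversely, any plan that respects the reserves can be made reliable at little cost. The best plan is given by a linear program. Tasks may have different checkpoint costs, finite speed sets and speed-dependent failure rates. The resulting approximation scheme relaxes the deadline slightly, and no relaxation is needed when the deadline is bounded away from the feasibility threshold.

Our second contribution is the exact asymptotic trade-off between energy, deadline and reliability for one task with a fixed finite set of speeds and chunk sizes (Theorem 2). Scale the work and the deadline by $N$, and let $\varepsilon=e^{-N\theta}$. To first order, periodic checkpointing already achieves the shortest feasible deadline. Adaptivity does matter for energy. When the soft deadline is binding and strictly feasible, and $\theta$ is small, the optimal policy pays an excess proportional to $N\theta$ over the soft-deadline optimum. Every policy fixed in advance pays $\Omega(N\sqrt\theta)$.

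Section 2 reviews related work and Section 3 defines the problem. Section 4 introduces the reserves. Workflows are treated in Section 5 and a single task in Section 6. Section 7 compares the models, and Section 8 concludes.

## 2 Related work

Young [2] and Daly [3] choose the checkpointing period to minimize expected time. Geist et al. [4] choose it to maximize the probability of timely completion. Energy is added by Melhem et al. [5], who reserve time for a bounded number of faults, and by Zhang and Chakrabarty [6], who give an adaptive heuristic. Zhu et al. [7] model the dependence of the failure rate on speed. The closest works to ours are [1] and its sequel [8], which optimize chunk sizes and re-execution speeds in advance for one task.

For atomic tasks with a bounded number of executions, minimizing energy under deadline and reliability constraints is NP-hard already for a chain [9]. Approximation algorithms are known for special graphs [10]. Without failures, energy minimization on a mapped DAG is a linear program when discrete speeds can be mixed [11]. Ours is that program with expected costs and additional milestone constraints. The concave envelope used in Section 6 is the classical solution of speed scaling with several deadlines [12].

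Chance-constrained control problems can be solved by dynamic programming on the full state space [13], which is exponentially large here. Scaling laws for very small violation probabilities are known for one-stage programs [14]. We know of no earlier approximation guarantee against all adaptive policies for our problem, and of no formula for its trade-off.

We borrow two further ideas. Running an economical policy and switching to a safe one after a large deviation is the principle of beyond-worst-case synthesis [15]. The change of measure in Proposition 1 is the standard way to bound error exponents of adaptive procedures; see for instance Hayashi [16].

## 3 Framework

### 3.1 Model

The workflow is a DAG with $n$ tasks and at most $h$ tasks on any path. The mapping is given, and consecutive tasks of a processor are joined by an edge. A task is *released* when all its predecessors have finished. It is *active* if it is released and unfinished.

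Task $v$ has work $W_v>0$ and a finite *menu* $A_v$ of *modes*. An *attempt* in mode $a$ executes and checkpoints a chunk of size $w_a>0$. It lasts $\ell_a$, consumes energy $c_a$, and cannot be interrupted. It succeeds with probability $q_a$, independently of other attempts, and its outcome is revealed when it ends. Success reduces the remaining work from $y$ to $(y-w_a)_+$, and failure leaves it unchanged. Each task runs at most one attempt at a time.

For example, in the Exponential model of [1], a chunk of size $w$ at speed $s$ has

$$\ell=w/s+T_C,\qquad c=ws^2+E_C,\qquad q=e^{-\lambda\ell}.$$

Here the checkpoint costs $T_C,E_C$ may depend on the task, and the failure rate $\lambda$ may depend on the task and the speed.

We choose units in which the shortest checkpoint lasts $1$ and the highest speed is $1$. We assume that, for a constant $\kappa\ge2$:

- **(H1)** Every mode satisfies $\ell_a\ge\max(1,w_a)$, $\;\ell_a/\kappa\le c_a\le\kappa\ell_a$, and $0<q_a\le e^{-\ell_a/\kappa}$.
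- **(H2)** Every menu contains a mode with $\ell_a\le\kappa q_aw_a$.

Thus power is bounded above and below, the failure rate is bounded below, and every task can make progress. The constant $\kappa$ does not grow when we allow more chunk sizes, or more speeds in the same range. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\kappa$.

Every attempt fails with probability at least $p_0=1-e^{-1/\kappa}$. The expected time and energy of a mode per unit of work are

$$u_a=\frac{\ell_a}{q_aw_a}\ge1,\qquad e_a=\frac{c_a}{q_aw_a}\in[u_a/\kappa,\ \kappa u_a].$$

Let $u_v^*=\min_{a\in A_v}u_a\le\kappa$. A mode attaining this minimum is called *fastest*.

A mode is *regular* if $u_a\le\kappa^3$. By (H1), a regular mode has $q_a\ge\kappa^{-3}$ and $\ell_a\le\ell^*:=3\kappa\ln\kappa$. Any other mode has $u_a>\kappa^3$ and $e_a>\kappa^2$, so the mode of (H2) beats it in both quantities.

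### 3.2 Optimization problem

A *policy* decides when each active task starts an attempt, and in which mode. It may use all past outcomes and private randomness. It may also idle or give up. At any instant, outcomes are revealed before decisions are taken.

Let $T$ be the completion time of the workflow, infinite if it never completes, and let $E$ be the energy of all attempts. We study

$$\mathrm{OPT}(D,\varepsilon)=\inf\{\mathbb E(E):\ \mathbb P(T>D)\le\varepsilon\},$$

with value $+\infty$ if no policy is feasible. We fix an accuracy $\delta$ with $0<\varepsilon\le\delta\le\delta_0$, where $\delta_0=\min\{1/(2\kappa^2),\,p_0/4\}$, and we set

$$\varepsilon'=\frac{\varepsilon}{2\delta}\in[\varepsilon,\tfrac12],\qquad M=n+D+1/\delta .$$

| Notation | Meaning |
|---|---|
| $w_a,\ \ell_a,\ c_a,\ q_a$ | size, duration, energy and success probability of an attempt |
| $u_a,\ e_a$ | expected time and energy per unit of work |
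| $r_v(y,t)$ | risk of task $v$ with remaining work $y$ and remaining time $t$ |
| $\tau_v(y)$ | reserve |
| $\Phi(D)$ | value of the linear program |

*Table 1: Main notations.*

## 4 Risk and reserves

In this section we ignore energy.

### 4.1 Arbitrary menus

For $0\le y\le W_v$, define the *risk* by $r_v(y,t)=1$ if $t<0$, and for $t\ge0$ by

$$
\begin{aligned}
r_v(0,t)&=\max_{v\to v'}r_{v'}(W_{v'},t),\\
r_v(y,t)&=\min_{a\in A_v}\Big[q_a\,r_v\big((y-w_a)_+,t-\ell_a\big)+(1-q_a)\,r_v(y,t-\ell_a)\Big]\qquad(y>0).
\end{aligned}\tag{1}
$$

An empty maximum is $0$. A minimizing mode is called *cautious*.

Since $\ell_a\ge1$, the recursion is well founded: take the tasks in reverse topological order, and induct on $\lfloor t\rfloor$. The same induction shows that $r_v$ is nondecreasing in $y$, and nonincreasing and right-continuous in $t$. The *reserve* is

$$\tau_v(y)=\inf\{t:\ r_v(y,t)\le\varepsilon'\}\ge0 .$$

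Hence $r_v(y,t)\le\varepsilon'$ exactly when $t\ge\tau_v(y)$. Reserves are nondecreasing in $y$, and $\tau_v(0)\ge\tau_{v'}(W_{v'})$ for every edge $v\to v'$. They do not depend on $D$.

**Lemma 1.**

1. *Under any policy, suppose that at time $D-t$ task $v$ has remaining work $y>0$ and no running attempt. Then the conditional probability of $T>D$ is at least $r_v(y,t)$.*
2. *Execute a path of the DAG alone, without idling, in cautious modes. The risk of the current task, observed between attempts, is a nonnegative supermartingale.*

*Proof.* For the first claim, induct on $\lfloor t\rfloor$. A miss is certain if $t<0$ or if $v$ never starts another attempt. Otherwise $v$ starts an attempt in some mode $a$ with remaining time $t'\le t$. Let $y'$ be its remaining work afterwards.

At the end of the attempt, the conditional miss probability is at least $r_v(y',t'-\ell_a)$. This is clear if $t'-\ell_a<0$. Otherwise it is the induction hypothesis, applied to $v$ if $y'>0$ and to each successor of $v$ if $y'=0$. Averaging over the outcome gives at least $r_v(y,t')\ge r_v(y,t)$.

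For the second claim, (1) shows that a cautious attempt preserves the expected risk, and that passing to a successor does not increase it. ∎

Next we show that a risk of at most $1/2$ leaves almost enough time to finish in the fastest modes. Define

$$B_v(y)=u_v^*y+\max_{v\to v'}B_{v'}(W_{v'}).$$

**Lemma 2.** *If $r_v(y,t)\le1/2$, then $B_v(y)\le(1+\kappa^3\delta)t+1/\delta$.*

*Proof.* It suffices to prove, by induction along (1), that

$$1-r_v(y,t)\le\exp\big(\delta[(1+\kappa^3\delta)t-B_v(y)]\big).$$

This is clear for $t<0$, and for $y=0$ at a sink. For $y=0$ at another task, use the successor with the largest $B$.

Now let $y>0$ and $t\ge0$. Let $a$ be cautious and put $z=\delta u_v^*w_a$. Then $q_az\le\delta\ell_a$ and $z\le\delta\kappa\ell_a\le\ell_a/(2\kappa)$. By (H1),

$$q_a(e^z-1)\le q_az+q_az^2e^z\le\delta\ell_a+\delta^2\kappa^2\ell_a^2e^{-\ell_a/(2\kappa)}\le\delta(1+\kappa^3\delta)\ell_a .$$

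Therefore $1-q_a+q_ae^z\le e^{\delta(1+\kappa^3\delta)\ell_a}$. A success decreases $\delta B_v$ by at most $z$, so this is the induction step. ∎

We also need a standard concentration bound.

**Lemma 3.** *There is $K_0=K_0(\kappa)$ with the following property. Let $X$ be the total time of a fixed list of chunks, each repeated in one regular mode until it succeeds. Then, for $z\ge0$,*

$$\mathbb P\big(X>(1+\delta)\mathbb E(X)+z\big)\le e^{-\delta z/K_0}.$$

*Proof.* The chunk times $Y$ are independent. Each is $\ell_a\in[1,\ell^*]$ times a geometric variable with parameter at least $\kappa^{-3}$. They have a uniformly bounded exponential moment and mean at least $1$. Hence, for a suitable $K_0$, we have $\ln\mathbb E(e^{sY})\le s(1+K_0s)\mathbb E(Y)$ whenever $0\le s\le1/K_0$. Apply Markov's inequality to $e^{sX}$ with $s=\delta/K_0$. ∎

### 4.2 A common menu

When all tasks share one menu, the reserves have an explicit limit. For $\gamma,\theta>0$ and $b\ge0$, put

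$$g_a(\gamma)=-\frac1{\ell_a}\ln\big(1-q_a+q_ae^{-\gamma w_a}\big),\qquad S_\theta(b)=\inf_{a,\ \gamma>0}\frac{\theta+\gamma b}{g_a(\gamma)}.\tag{2}$$

Write $u^*=\min_au_a$. Jensen's inequality gives $g_a(\gamma)\le\gamma/u_a$, and $g_a(\gamma)/\gamma\to1/u_a$ as $\gamma\to0$. As an infimum of affine functions, $S_\theta$ is therefore concave and continuous, with slopes at least $u^*$. Moreover $S_\theta(0)>0$, and $S_\theta(b)/b\to u^*$ as $b\to\infty$.

We use the following consequence of the data-processing inequality. For probability measures $\mathbb P,\mathbb P'$ and an event $F$,

$$\mathbb P'(F)\ln\frac1{\mathbb P(F)}\le \mathrm{KL}(\mathbb P'\|\mathbb P)+\ln2 .\tag{3}$$

**Proposition 1.** *Fix a workflow with a common menu, a task $v$, and $y\in[0,W_v]$. Let $b$ be $y$ plus the largest work of a path starting at a successor of $v$, and assume $b>0$. Multiply all works by $N$, and let $\varepsilon'=e^{-N\theta+o(N)}$. Then $\tau_v(Ny)/N\to S_\theta(b)$.*

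*Proof.* **Upper bound.** Fix $a$ and $\gamma$. In any state, let $k$ be the largest number of chunks of size $w_a$ needed along a remaining path. Using mode $a$ throughout (1), induction bounds the risk at remaining time $t$ by $\exp(\gamma w_ak-tg_a(\gamma))$. The induction step is the identity

$$e^{\ell_ag_a(\gamma)}\big(1-q_a+q_ae^{-\gamma w_a}\big)=1.$$

Since $w_ak\le Nb+hw_a$, we obtain $\limsup\tau_v(Ny)/N\le(\theta+\gamma b)/g_a(\gamma)$.

**Lower bound.** Take $0<t<t'<S_\theta(b)$. Then $t'g_a(\gamma)-\gamma b\le\theta$ for all $a$ and $\gamma$. Set

$$q'_a=\min\{q_a,\ b\ell_a/(t'w_a)\}.$$

If $q'_a<q_a$, choose $\gamma>0$ with $q'_a=q_ae^{-\gamma w_a}/(1-q_a+q_ae^{-\gamma w_a})$. The divergence between the two Bernoulli laws is

$$\ell_ag_a(\gamma)-\gamma w_aq'_a=\frac{\ell_a}{t'}\big(t'g_a(\gamma)-\gamma b\big)\le\frac{\theta\ell_a}{t'} .$$

The same bound holds trivially if $q'_a=q_a$.

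Execute the path of work $Nb$ alone in cautious modes, with time $Nt$ available. Stop before any attempt that would end too late. Let $F$ be the event that the path is unfinished. The final risk is $1$ on $F$, so Lemma 1 gives $r_v(Ny,Nt)\ge\mathbb P(F)$.

Let $\mathbb P'$ be the law of the same procedure with success probabilities $q'_a$. By the chain rule, $\mathrm{KL}(\mathbb P'\|\mathbb P)\le N\theta t/t'$. Under $\mathbb P'$, the total size of the successful chunks is $\sum q'_aw_a\le Nbt/t'$, summed over the attempts, plus a martingale of variance at most $Nt\max_aw_a^2$. Chebyshev's inequality gives $\mathbb P'(F)\to1$. By (3),

$$\mathbb P(F)\ge e^{-N\theta t/t'-o(N)}>\varepsilon'$$

for large $N$. Hence $\tau_v(Ny)>Nt$. ∎

The upper bound uses only one mode. For a single task, periodic checkpointing at one speed therefore attains, to first order, the shortest deadline that any adaptive policy can meet with probability $1-e^{-N\theta}$.

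## 5 Several tasks

We return to arbitrary menus.

### 5.1 The linear program

Cut task $v$ into $m_v=\lceil\delta W_v\rceil$ *blocks* of size $\beta_v=W_v/m_v\le1/\delta$. Let $y_{v,i}=W_v-i\beta_v$ be the work left after $i$ blocks.

The program $\mathrm{LP}(D)$ has a variable $x_{v,i,a}\ge0$ for the work of block $i$ assigned to the regular mode $a$. It also has a planned time $t_{v,i}$ for reaching level $y_{v,i}$:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v,i,a}x_{v,i,a}\,e_a\\
\text{subject to}\quad&\sum_ax_{v,i,a}=\beta_v,\qquad t_{v,i}=t_{v,i-1}+\sum_ax_{v,i,a}u_a&&(1\le i\le m_v),\\
&t_{v,0}\ge0&&(\text{all }v),\\
&t_{v',0}\ge t_{v,m_v}&&(v\to v'),\\
&t_{v,i}\le D-\tau_v(y_{v,i})&&(0\le i\le m_v).
\end{aligned}
$$

The last constraints are the *milestones*, and they are the only place where $\varepsilon$ appears. Let $\Phi(D)$ be the optimal value, or $+\infty$ if the program is infeasible. It is convex and nonincreasing in $D$. When it is finite,

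$$\kappa^{-1}\sum_vW_v\le\Phi(D)\le\kappa^4\sum_vW_v.\tag{4}$$

**Theorem 1.** *There is $K=K(\kappa)$ such that the following holds for every mapped workflow satisfying (H1) and (H2), every $D>0$, and all $0<\varepsilon\le\delta\le\delta_0$.*

**(a)** $\ \Phi\big((1+K\delta)D\big)\le(1+K\delta)\,\mathrm{OPT}(D,\varepsilon)$.

**(b)** *If $\Phi(D)<\infty$, the policy of Section 5.3 completes the workflow almost surely and satisfies*

$$\mathbb P\Big(T>D+K\big(\delta D+h\delta^{-1}\ln M\big)\Big)\le\varepsilon,\qquad \mathbb E(E)\le(1+K\delta)\Phi(D)+Kn .$$

### 5.2 Lower bound

*Proof of Theorem 1(a).* Take any policy with $\mathbb P(T>D)\le\varepsilon$, and put $d_{v,i}=D-\tau_v(y_{v,i})$. Lemma 1 at time $0$ gives $r_v(W_v,D)\le\varepsilon\le\varepsilon'$, so these dates lie in $[0,D]$. They are nondecreasing along every path.

**Milestones are rarely violated.** Say that milestone $(v,i)$ is violated if the remaining work of $v$ at time $d_{v,i}$ exceeds $y_{v,i}$. Condition on the history up to the first violation, say of $(v,i)$.

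If no attempt of $v$ ends after $d_{v,i}$, the deadline is missed. Otherwise, the first such attempt fails with probability at least $p_0$. It then leaves more than $y_{v,i}$ work and less than $\tau_v(y_{v,i})$ time. By Lemma 1, the deadline is then missed with probability at least $\varepsilon'$. Hence

$$\mathbb P(\text{some violation})\le\frac{\varepsilon}{p_0\varepsilon'}=\frac{2\delta}{p_0}=:\eta\le\frac12 .$$

**Charging attempts to blocks.** Consider an attempt of $v$ in mode $a$, started with remaining work $y\in(y_{v,j},y_{v,j-1}]$. Call it *counted* if it is due to end by $d_{v,j}$. Its *overlap* with block $i$ is the length of

$$(y-w_a,\,y]\cap(y_{v,i},\,y_{v,i-1}].$$

Both notions are determined when the attempt starts. If the attempt is counted, charge block $i$ with the fraction $\text{overlap}/w_a$ of its time and energy. These fractions sum to at most $1$.

Let $X_{v,i,a}$ be the expected sum of $q_a\cdot\text{overlap}$ over the counted attempts of $v$ in mode $a$. The expected time and energy charged to the block are $\sum_aX_{v,i,a}u_a$ and $\sum_aX_{v,i,a}e_a$.

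The sum $X_{v,i}=\sum_aX_{v,i,a}$ is the expected total overlap of the *successful* counted attempts. If no milestone is violated, all attempts are counted and the successful ones cover every block. Thus $X_{v,i}\ge(1-\eta)\beta_v$.

Fix a path ending at $v$ and an index $i\ge0$. Consider the attempts charged to earlier tasks of this path or to the first $i$ blocks of $v$. They are disjoint in time, and they all end by $d_{v,i}$. The time charged to these blocks is therefore at most $d_{v,i}$ in every execution, and so also in expectation.

**A feasible solution.** Set

$$x_{v,i,a}=\beta_vX_{v,i,a}/X_{v,i}\le X_{v,i,a}/(1-\eta).$$

Move any work assigned to a non-regular mode to the mode of (H2). This decreases both time and energy. Take the earliest times $t_{v,i}$ allowed by the precedence constraints. Each is a sum of block times along a path, so

$$t_{v,i}\le d_{v,i}/(1-\eta)\le d_{v,i}+2\eta D .$$

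This is a feasible solution of $\mathrm{LP}((1+2\eta)D)$, of cost at most $(1+2\eta)\mathbb E(E)$. ∎

### 5.3 A matching policy

Take an optimal solution of $\mathrm{LP}(D)$. Once the times are fixed, each block has two equality constraints, so we may assume that it uses at most two modes. With a constant $K_1$ chosen below, put

$$\Delta=K_1(\delta D+h\delta^{-1}\ln M),\qquad D_1=D+\Delta+\kappa^3/\delta+\ell^* .$$

The policy has three phases. Active tasks never idle, except for one pause.

1. **Nominal phase.** Each task goes through its blocks in order. For block $i$ it executes $\lceil x_{v,i,a}/w_a\rceil$ chunks in each mode $a$, repeating each chunk until it succeeds. It stops when no work remains. The *first alarm* is raised at the earliest time $t_{v,i}+\Delta$ at which the remaining work of $v$ exceeds $y_{v,i}$. No attempt is started during the next $\ell^*$ time units, so that all running attempts end.
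2. **Cautious phase.** Remaining time is now measured up to $D_1$. When task $v$ is ready to start an attempt in state $(y,t)$, it selects a cautious mode $a$, breaking ties in a fixed way. If $r_v(y,t-\ell_a)\le1/2$, it starts the attempt. Otherwise it raises the *second alarm*.
3. **Final phase.** Every attempt started after the second alarm uses a fixed fastest mode of its task.

The last phase is needed because the risk describes one path at a time. A union bound over paths loses a factor that may be exponential in $h$, and the final phase recovers it.

*Proof of Theorem 1(b).*

**The first alarm is rare.** Ignore alarms for now, and let $Y_{v,i}$ be the time taken by the chunks of the first $i$ blocks of $v$. Rounding adds at most two regular chunks per block, so

$$\mathbb E(Y_{v,i})\le t_{v,i}-t_{v,0}+O(i).$$

If $m_v\ge2$, then $\beta_v\ge1/(2\delta)$. Since $u_a\ge1$, we get $i\le2\delta(t_{v,i}-t_{v,0})+1$ in all cases.

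Feasibility gives $W_v\le D$, so there are at most $M^2$ blocks. Apply Lemma 3 with $z=5K_0\delta^{-1}\ln M$. With probability at least $1-M^{-3}$, all $v$ and $i$ satisfy

$$Y_{v,i}\le(1+O(\delta))(t_{v,i}-t_{v,0})+O(\delta^{-1}\ln M).$$

On this event, induction along the DAG shows that $v$ reaches level $y_{v,i}$ by time $(1+O(\delta))t_{v,i}+O(h\delta^{-1}\ln M)$. This is at most $t_{v,i}+\Delta$ if $K_1$ is large enough. The first alarm thus has probability at most $M^{-3}$. If it is not raised, then $T\le D+\Delta$.

**The cautious phase starts with small risks.** Suppose that the first alarm is raised at time $T_1$, and put $t=D_1-T_1-\ell^*$. Let $v$ be active at time $T_1$, with remaining work $y\in(y_{v,i},y_{v,i-1}]$. No alarm was raised earlier, so

$$T_1\le t_{v,i}+\Delta\le t_{v,i-1}+\kappa^3/\delta+\Delta\le D_1-\ell^*-\tau_v(y_{v,i-1}).$$

Hence $r_v(y,t)\le\varepsilon'$. Progress during the pause cannot increase this risk. If $v$ finishes and releases $v'$, then $r_{v'}(W_{v'},t)\le r_v(0,t)\le\varepsilon'$. So every task that is active when the cautious phase begins has risk at most $\varepsilon'$.

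**The second alarm.** Condition on the state at the start of the cautious phase. Let $\nu\le(n+1)^h\le M^h$ be the number of paths in the DAG, including single tasks.

From a task that raises the second alarm, follow last-finishing predecessors back to a task that was active at the start of the phase. On the resulting path, each task is released exactly when the previous one finishes. Decisions depend only on the task's own state $(y,t)$. With the same random outcomes, the path therefore evolves exactly as it would alone.

For a fixed path executed alone, the risk is a nonnegative supermartingale by Lemma 1, and it starts at no more than $\varepsilon'$. When the alarm is raised, it satisfies

$$r_v(y,t)\ge(1-q_a)\,r_v(y,t-\ell_a)>p_0/2 .$$

By the maximal inequality, this has probability at most $2\varepsilon'/p_0$. Summing over paths,

$$\mathbb P(\text{second alarm})\le2\nu\varepsilon'/p_0.\tag{5}$$

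Every cautious attempt ends by $D_1$, since the risk is $1$ at negative remaining times. So $T\le D_1$ unless the second alarm is raised.

**The final phase.** Condition on the history up to the second alarm and on the outcomes of the attempts then running. Let $v$ be a task active at that moment. Let $D_1-t_v$ be the end of its running attempt, or the alarm time if it has none. Let $y_v$ be its remaining work at that time.

We claim that $r_v(y_v,t_v)\le1/2$. The bound $1/2$ holds for all active tasks when the cautious phase begins. The test made before each cautious attempt ensures that it holds after either outcome. By (1), it passes to newly released tasks. This proves the claim, and Lemma 2 gives

$$B_v(y_v)\le(1+\kappa^3\delta)t_v+1/\delta,\qquad 0\le t_v\le D_1 .$$

The completion time is the maximum of $D_1-t_v+X_P$ over these tasks $v$ and the paths $P$ starting at $v$. Here $X_P$ is the time needed for the remaining work of $P$ in fastest modes. These modes are regular, so $\mathbb E(X_P)\le B_v(y_v)+O(h)$. Apply Lemma 3 to each path with

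$$z=K_0\delta^{-1}\ln\frac{\nu^2}{p_0\delta}=O(h\delta^{-1}\ln M).$$

Except with conditional probability at most $p_0\delta/\nu$, we obtain

$$T\le D_1+O(\delta D_1+h+1/\delta)+z=D+O(\delta D+h\delta^{-1}\ln M).$$

By (5), the overall probability of exceeding this bound is at most

$$\frac{2\nu\varepsilon'}{p_0}\cdot\frac{p_0\delta}{\nu}=\varepsilon .$$

The final phase also terminates almost surely.

**Energy.** By (4), the expected energy of the nominal chunks is at most

$$\Phi(D)+O\Big(\sum_vm_v\Big)\le(1+O(\delta))\Phi(D)+O(n).$$

The cautious phase consumes at most $\kappa nD_1$. Given its history, the final phase consumes $O(\sum_vW_v+n)$ in expectation. Both quantities are $O(nM^3)$, and they are incurred with probability at most $M^{-3}$. They add $O(n)$. ∎

### 5.4 Approximation scheme

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $\mathrm{OPT}(D,\varepsilon)<\infty$ and that $W_v\ge\delta^{-2}\ln M$ for every task.*

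1. *The policy built from $\mathrm{LP}((1+K\delta)D)$ misses the deadline $(1+O(\delta))D$ with probability at most $\varepsilon$. Its expected energy is at most $(1+O(\delta))\,\mathrm{OPT}(D,\varepsilon)$.*
2. *Suppose also that $\mathrm{OPT}((1-\zeta)D,\varepsilon)<\infty$ for some $\zeta\in[3K\delta,1)$. Then the policy built from $\mathrm{LP}((1-2K\delta)D)$ misses $D$ itself with probability at most $\varepsilon$. Its expected energy is at most $(1+O(\delta/\zeta))\,\mathrm{OPT}(D,\varepsilon)$.*

*Suppose that the data are rational and that all $W_v$, $w_a$ and $\ell_a$ are multiples of $1/Q$. For fixed $\kappa$, these policies are computable in time polynomial in $D$, $Q$, $1/\delta$ and the input length.*

*Proof.* Since $w_a\le\ell_a$ and the instance is feasible, every path has work at most $D$. Hence $h\delta^{-1}\ln M\le\delta D$. Also $n\le\delta\sum_vW_v$, so by (4) the term $Kn$ is a relative error $O(\delta)$. Theorem 1 now gives the first claim.

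For the second claim, put

$$D^+=(1+K\delta)D,\qquad D^-=(1-2K\delta)D,\qquad D^0=(1-\zeta)D^+ .$$

Theorem 1(a) shows that $\Phi(D^0)$ is finite. We have $D^-=\rho D^0+(1-\rho)D^+$ with $0\le\rho\le3K\delta/\zeta\le1$. Convexity and (4) give $\Phi(D^-)\le(1+\kappa^5\rho)\Phi(D^+)$. Bound $\Phi(D^+)$ by Theorem 1(a), and apply Theorem 1(b) to $D^-$. The resulting deadline is at most $D^-+2K\delta D=D$.

Finally, $r_v(y,t)$ depends only on $v$, $\lceil Qy\rceil$ and $\lfloor Qt\rfloor$. We need it only for $y\le D$ and $t\le D_1=O(M^3)$. Each entry is a polynomial of degree at most $D_1+1$ in the $q_a$, with integer coefficients and value in $[0,1]$, so it has polynomial bit length. The table and the linear program therefore have polynomial size. ∎

Recall that $D$ is measured in checkpoint durations. It bounds the number of attempts that one processor can complete before the deadline.

## 6 With a single task

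Fix one finite menu. Let $e(u)$ be the least energy per unit of work of a mixture of modes whose time per unit of work is at most $u$:

$$e(u)=\min\Big\{\sum_a\pi_ae_a:\ \pi\ge0,\ \sum_a\pi_a=1,\ \sum_a\pi_au_a\le u\Big\}.$$

It is infinite for $u<u^*$. For $u\ge u^*$ it is convex, nonincreasing, piecewise linear and attained by regular modes. We can therefore write

$$e(u)=e_\infty+\sum_{j=1}^k\alpha_j(U_j-u)_+,\qquad u^*<U_1<\dots<U_k,\quad\alpha_j>0.\tag{6}$$

**Theorem 2.** *Fix the menu and $W,D,\theta>0$. Let $\mathrm{OPT}_N$ be the optimal energy for one task with work $NW$, deadline $ND$ and miss probability at most $e^{-N\theta}$. If $D<S_\theta(W)$, no policy is feasible for large $N$. If $D>S_\theta(W)$, then $\mathrm{OPT}_N/N$ converges to*

$$\mathcal E(D,\theta)=We_\infty+\sum_{j=1}^k\alpha_j\Big(\max_{0\le y\le W}\big[S_\theta(y)+U_j(W-y)\big]-D\Big)_+ .\tag{7}$$

*Proof.* Take $\delta=N^{-1/3}$. Then $\varepsilon'=e^{-N\theta+o(N)}$, the block size $\beta$ is $o(N)$, and all errors in Theorem 1 are $o(N)$. Infeasibility for $D<S_\theta(W)$ follows from Proposition 1 and Lemma 1.

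Write $\Phi_N$ for the value of the scaled program. By Theorem 1 and the continuity of (7) in $D$, it suffices to prove that, whenever $D'>D>S_\theta(W)$,

$$\liminf\Phi_N(ND)/N\ge\mathcal E(D,\theta),\qquad\limsup\Phi_N(ND')/N\le\mathcal E(D,\theta).$$

**Lower bound.** In a feasible solution, let $z_i=(t_i-t_{i-1})/\beta$. Block $i$ costs at least $\beta e(z_i)$. For every $j$ and every index $l$,

$$\sum_i\beta(U_j-z_i)_+\ge\sum_{i\le l}\beta(U_j-z_i)\ge U_j(NW-y_l)+\tau(y_l)-ND .$$

Given $y\in(0,W]$, choose the smallest level $y_l\ge Ny$. By Proposition 1, the right side is at least

$$N\big[S_\theta(y)+U_j(W-y)-D\big]-o(N).$$

The left side is also nonnegative. Take the supremum over $y$ separately for each $j$, and sum using (6).

**Upper bound.** Let

$$u_0=\min_{0\le y<W}\frac{D-S_\theta(y)}{W-y}\ge u^* .$$

The minimum is attained at some $y^\circ$, because $D>S_\theta(W)$. Define

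$$\varphi(y)=\begin{cases}S_\theta(y)&0\le y\le y^\circ,\\ D-u_0(W-y)&y^\circ\le y\le W.\end{cases}$$

The line $D-u_0(W-y)$ lies above $S_\theta$ on $[0,W]$ and touches it at $y^\circ$. Hence $\varphi$ is concave, $\varphi\ge S_\theta$, and all its slopes are at least $u^*$.

Allow block $i$ the time $N\varphi(y_{i-1}/N)-N\varphi(y_i/N)$, and use its cheapest mixture of modes. With $t_0=0$, we get $t_i\le ND-NS_\theta(y_i/N)$. Since $\tau$ is monotone and $S_\theta$ is continuous, Proposition 1 gives $\tau(Ny)\le NS_\theta(y)+o(N)$ uniformly on $[0,W]$. The solution is thus feasible for the deadline $ND'$ when $N$ is large.

By Jensen's inequality on each block, its cost is at most $N\int_0^We(\varphi'(y))\,dy$. As $\varphi'$ is nonincreasing,

$$\int_0^W(U_j-\varphi'(y))_+\,dy=\max_{0\le y\le W}\big[\varphi(y)+U_j(W-y)-D\big].$$

The function in brackets is affine on $[y^\circ,W]$ and vanishes at $W$. Also $\varphi\ge S_\theta$, with equality on $[0,y^\circ]$. The maximum therefore equals the $j$-th positive part in (7). Summing by (6) completes the proof. ∎

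The plan $\varphi$ keeps a constant pace until the remaining time equals the reserve. It then follows the reserve curve, slowing down as the work runs out. This curve does not depend on the energy costs $c_a$.

## 7 Comparison of the models

We keep the setting of Theorem 2, and constants may now depend on the menu, $W$ and $D$. Assume that $k\ge1$ and $u^*<D/W\le U_k$. The soft deadline is then strictly feasible and binding.

### 7.1 Comparison with a soft deadline

Consider any policy that completes the work $NW$ in finite expected time. Let $X_a$ be the expected total size of its successful chunks in mode $a$. Then

$$\sum_aX_a\ge NW,\qquad\mathbb E(T)\ge\sum_aX_au_a,\qquad\mathbb E(E)=\sum_aX_ae_a .$$

Consequently

$$\mathbb E(E)\ge NW\,e\big(\mathbb E(T)/(NW)\big).\tag{8}$$

Under the soft deadline $\mathbb E(T)\le ND$, a fixed list of chunks in at most two modes attains this bound to first order. The soft-deadline optimum is thus $NWe(D/W)+o(N)$.

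**Corollary 2.** *Let $\sigma_j=\max_{b\ge0}\,[S_1(b)-U_jb]$, which is finite and positive. For all sufficiently small $\theta>0$,*

$$\mathcal E(D,\theta)=We(D/W)+\theta\sum_{j:\ U_j\ge D/W}\alpha_j\sigma_j .$$

*Proof.* The maximum is attained because $S_1(b)/b\to u^*<U_j$. It is positive because $S_1(0)>0$.

By (2), $S_\theta(y)=\theta S_1(y/\theta)$. For small $\theta$ it follows that $S_\theta(W)<D$, and that the $j$-th maximum in (7) equals $U_jW+\theta\sigma_j$. The terms with $U_j<D/W$ vanish for small $\theta$. Comparing the other terms with (6) gives the formula. ∎

In this regime the excess energy is, to first order, a constant times $\ln(1/\varepsilon)$. The constant depends only on the menu and on $D/W$.

### 7.2 Comparison with static policies

A policy is *static* if it fixes the list of chunks in advance, together with the modes of the successive attempts of each chunk, and never idles. This includes the policies of [1], restricted to the menu and re-executed until success, with a single speed or a different re-execution speed.

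**Proposition 2.** *There is $c>0$ such that, for every $\theta\in(0,1]$ and all sufficiently large $N$, each static policy with miss probability at most $e^{-N\theta}$ satisfies*

$$\mathbb E(E)\ge N\big(We(D/W)+c\sqrt\theta\big).$$

*Proof.* The policy has $m=\Theta(N)$ chunks, whose durations are independent and have bounded variance. Define $\mathbb P'$ by lowering the success probability of the first attempt of each chunk by $\xi=c_1\sqrt\theta$, where $c_1\le\min_aq_a/2$.

The divergence for one chunk is at most $\xi^2/(q_a(1-q_a))$. For a small enough constant $c_1$, we thus have $\mathrm{KL}(\mathbb P'\|\mathbb P)\le N\theta/2$. The variances remain bounded under $\mathbb P'$. Since a re-execution lasts at least $1$, the mean completion time increases by at least $\xi m$.

Suppose that $\mathbb E(T)>ND-\xi m/2$. Chebyshev's inequality gives $\mathbb P'(T>ND)=1-O(1/(\xi^2N))$. By (3), $\mathbb P(T>ND)>e^{-N\theta}$ for large $N$, a contradiction.

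Hence $\mathbb E(T)\le N(D-c_2\sqrt\theta)$ for some $c_2>0$. By (6) and (8), the claim holds with $c=\alpha_kc_2$. ∎

As $\theta\to0$, static policies therefore pay an unboundedly larger excess energy than the optimal policy for the same reliability.

## 8 Conclusion

For mapped workflows of long divisible tasks, an arbitrarily small bound on the miss probability can be replaced, up to small relative errors, by deterministic milestones. A linear program then gives a near-optimal policy, which changes its rule at most twice during an execution. For a single task, Equations (2) and (7) give the exact asymptotic trade-off between energy, deadline and reliability.

Several limits remain. The constants have not been optimized, and $\kappa$ is at least the mean time between failures measured in checkpoint durations. The guarantees thus concern long computations. The algorithm is pseudo-polynomial and takes the mapping as given. For short or atomic tasks, the additive terms of Theorem 1 can dominate. It would be interesting to treat such tasks, and to find the reserves for failure laws with memory, such as Weibull laws.
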